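\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{Simplifying the Generalization Analysis of Mixup with\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks that will meet perturbed inputs can be trained on Mixup samples with a gradient penalty that stands in for Wasserstein distributionally robust optimization (W-DRO). Hu, Jin, Mukherjee and Paschalidis bound the robust excess risk of this procedure by a multiple of $(\log n/n)^{\alpha/(2\alpha+d)}+\rho\sqrt{\log n/n}+\rho^2$, for sparse ReQU networks, an $\alpha$-H\"older target in dimension $d$, and radius $\rho$. Their proof draws on W-DRO theory, chaining, VC theory and spline approximation. We give a short proof that uses only calculus and Hoeffding's inequality, and that includes the construction of the approximating network. The main observation is that a finite net for the values of the networks also controls the gradient penalty, even when the loss has kinks. The proof does not need the restriction $\alpha>d/2$. We also spell out the conditions that the original argument uses but its statement omits, and show by examples that the statement fails if they are left out.
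\end{abstract}

\section{Introduction}

Deep neural networks can be accurate on clean data and still fail after small changes of their inputs, whether adversarial \citep{szegedy} or natural \citep{hendrycks}. Data augmentation is a common remedy. Mixup \citep{mixup}, for instance, trains on convex combinations of pairs of examples.

A second remedy is to change the objective. W-DRO minimizes the worst expected loss over a Wasserstein ball of radius $\rho$, which to first order in $\rho$ amounts to penalizing the input gradient of the loss. \citet{gao} developed this correspondence, called variation regularization, for piecewise smooth losses, and \citet{an} derived generalization bounds from it. For smooth losses and finite Wasserstein order, \citet{kwon} proved risk consistency of the penalized estimator, also with Mixup data.

\citet{hu} combine the two remedies under the name DRO-Augment. Their main theorem (Theorem C.2) gives a nonparametric rate for the resulting estimator. Its proof, the only one we know, adapts that of \citet{liu} and splits the excess risk into five terms. Two are bounded by the theorem of \citet{gao}, and one by the approximation theorem of \citet{belomestny}. The other two use symmetrization and Dudley's integral, together with the entropy of H\"older balls, a VC-dimension bound for piecewise polynomial networks, a pseudo-dimension covering bound, and a discretization of the perturbation ball.

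This paper makes three contributions.
\begin{enumerate}
\item We replace the statistical part of that proof by one union bound over networks with rounded weights. The robust and penalized risks are compared only in the population, so the empirical robust risk never appears.
\item We replace the approximation theorem by an explicit formula, which we turn into a network with weights in $[-1,1]$ and check against the derivative constraints.
\item We obtain the stated bound, for every polynomial confidence level and simultaneously in $\rho$ (Theorem~\ref{thm:main}). The last display of the original proof has an extra factor $\sqrt{\log U}$, where $U$ is the number of weights. This factor does not arise here.
\end{enumerate}
Remark~\ref{rem:hyp} traces our hypotheses to the places where \citet{hu} use them.

\section{Method}
\label{sec:method}

We first recall the estimator. Fix $\bar\rho\in(0,1]$ and a closed cube $Q\subseteq[-1,2]^d$. Inputs lie in the convex set $\cX=\{x:\Ball(x,\bar\rho)\subseteq Q\}$, where $\Ball$ denotes a closed Euclidean ball. This allows $\cX=[0,1]^d$, and it allows $Q=[0,1]^d$. From $n\ge2$ i.i.d.\ observations and independent i.i.d.\ Beta weights $\lambda_i$, form
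\[
Z_i=\lambda_i(X_{2i-1},Y_{2i-1})+(1-\lambda_i)(X_{2i},Y_{2i}),\qquad 1\le i\le m=\lfloor n/2\rfloor .
\]
The $Z_i$ are i.i.d.\ with inputs in $\cX$, and we use nothing else about Mixup. Let $P$ be their law and $P_m$ their empirical measure.

The loss $\ell(u,y)$ is measurable and $\Lambda$-Lipschitz in $u\in\R$, with $\ell(0,Y)$ integrable under $P$. Let $\ell'$ be its derivative in $u$, extended measurably to the kinks in any way that keeps $|\ell'|\le\Lambda$. For a $C^1$ function $f$, the input gradient of the loss and the penalized loss are
\[
v_f(x,y)=\ell'(f(x),y)\nabla f(x),\qquad r_f(x,y)=\ell(f(x),y)+\rho\|v_f(x,y)\|,
\]
where $0\le\rho\le\bar\rho$. The $L_\infty$ W-DRO risk of a continuous $f$ is
\[
D_\rho(f)=\E_{(x,y)\sim P}\sup_{x'\in\Ball(x,\rho)}\ell(f(x'),y).
\]

A network of depth $L$ is a function $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0:\R^d\to\R$. Here the $A_h$ are affine and the ReQU activation $\sigma(t)=\max\{t,0\}^2$ acts coordinatewise. All parameters, meaning weights and biases, must lie in $[-1,1]$. The \emph{size} of a network is its number of nonzero parameters. Let $\cF$ consist of the networks of depth $L$, hidden widths $p_1,\dots,p_L$ and size at most $U$ such that, on $Q$,
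\begin{equation}\label{eq:constraints}
|f|\le b_0,\qquad \|\nabla f\|\le b_1,\qquad \nabla f\text{ is $b_2$-Lipschitz}.
\end{equation}
In the notation of \citet{hu}, $b_1=a_1/2$ and $b_2=a_2/2$. The DRO-Augment estimator is any
\[
\hat f\in\operatorname*{arg\,min}_{f\in\cF}\ \frac1m\sum_{i=1}^m r_f(Z_i).
\]

\section{Notations}

We write $Ph$ and $P_mh$ for integrals. The three quantities in \eqref{eq:constraints} are denoted by
\[
[f]_0=\sup_Q|f|,\qquad [f]_1=\sup_Q\|\nabla f\|,\qquad [f]_2=\operatorname{Lip}_Q(\nabla f).
\]
For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, the H\"older ball $\cH^\alpha$ consists of the functions $\R^d\to\R$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose partial derivatives of order $r$ are $(\alpha-r)$-H\"older with constant $1$ for $\|\cdot\|_\infty$. Constants $C$ may change from line to line. They depend only on $\alpha,d,L,b_0,b_1,b_2,\Lambda,\bar\rho$ and the constants $J,\eta,\kappa,c$ of Section~\ref{sec:analysis}. They never depend on $n$, $U$ or $\rho$.

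\section{Auxiliary Lemmas}

The first lemma is the usual rounding of weights, as in \citet[Lemma 5]{sh}.

\begin{lemma}\label{lem:net}
For $0<\varepsilon\le1$ there is a set $\cG\subseteq\cF$ with $\log|\cG|\le CU\log(2U/\varepsilon)$ such that every $f\in\cF$ satisfies $[f-g]_0\le\varepsilon$ for some $g\in\cG$.
\end{lemma}

\begin{proof}
A neuron with no nonzero incoming parameter outputs $0$. By deleting or adding such neurons, we may represent each $f\in\cF$ with all hidden widths equal to $U$. Put $w=U+d+1$. Each neuron has at most $w$ incoming parameters, and there are at most $(L+1)w^2$ parameters in all.

Suppose two parameter vectors differ by at most $\tau$ in each entry. If on $Q$ the values of layer $h$ are bounded by $K_h\ge1$ and differ by at most $K_h\tau$, then the next affine map has values bounded by $wK_h$ that differ by at most $2wK_h\tau$. So we can take $K_0=2$ and $K_{h+1}=(2wK_h)^2$. The two outputs differ by at most $K_{L+1}\tau$, and $K_{L+1}\le(2U)^C$.

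Take $\tau=\varepsilon/K_{L+1}$ and label a network with parameters $\theta$ by $(\lfloor\theta_i/\tau\rfloor)_i$. A label has at most $U$ nonzero entries, so there are at most $((L+1)w^2\cdot4/\tau)^U$ labels. Choose one member of $\cF$ for each label that occurs.
\end{proof}

Since $\ell'$ may jump, $v_f$ and $v_g$ can be far apart at a point although $f$ and $g$ are close. The next lemma repairs this by moving the point slightly. Its first step is Landau's inequality. Its conclusion resembles the graphical closeness of subdifferentials proved for weakly convex functions by \citet{dd}; here no convexity is needed.

\begin{lemma}\label{lem:move}
Let $f,g\in\cF$ and $0<\delta\le\bar\rho$, with $[f-g]_0\le\delta^2$. For each $x\in\cX$ there is $x'\in\Ball(x,\delta)$ such that, for all $y$,
\[
\|v_f(x,y)-v_g(x',y)\|\le3\Lambda(1+b_2)\delta .
\]
\end{lemma}

\begin{proof}
Put $K=1+b_2$. Suppose that $[h]_2\le2b_2$ and $\|\nabla h(x)\|>K\delta$. Steps of length $\delta$ from $x$ in the directions $\pm\nabla h(x)$ then raise and lower $h$ by more than $K\delta^2-b_2\delta^2=\delta^2$. This is impossible for $h=f-g$, so $\|\nabla f(x)-\nabla g(x)\|\le K\delta$.

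If $\|\nabla g(x)\|>K\delta$, apply the same observation to $h=g$. The intermediate value theorem gives $x'\in\Ball(x,\delta)$ with $g(x')=f(x)$. The two factors $\ell'$ now coincide, and $\|\nabla f(x)-\nabla g(x')\|\le(K+b_2)\delta$. If instead $\|\nabla g(x)\|\le K\delta$, take $x'=x$ and use $\|\nabla f(x)\|+\|\nabla g(x)\|\le3K\delta$.
\end{proof}

The last lemma glues Taylor polynomials with a partition of unity, following \citet{yarotsky} and, for powers of the ReLU, \citet{gr}. It uses exact multiplication by ReQU neurons, as in \citet{li}. \citet{belomestny} obtained such approximations with weights in $[-1,1]$ from splines of high order. We need only two derivatives, so one quadratic spline is enough.

\begin{lemma}\label{lem:approx}
Let $\gamma>2$, $q=2d+\lceil\gamma\rceil$ and $L\ge2+\lceil\log_2q\rceil$. Let $M\ge1$ be an integer, $0<A\le M$ and $f\in A\cH^\gamma$. There is a network $\bar f$ of depth $L$ and size at most $C_0M^d$ with
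\[
[\bar f-f]_k\le C_0AM^{k-\gamma}\qquad(k=0,1,2),
\]
where $C_0$ depends only on $\gamma,d,L$.
\end{lemma}

\begin{proof}
\emph{The function.} The $C^1$ function $S(t)=\frac12(\sigma(t)-2\sigma(t-1)+\sigma(t-2))$ equals $0$ for $t\le0$ and $1$ for $t\ge2$. Hence
\[
\varphi(t)=S(t)-S(t-1)=\frac12\sum_{i=0}^3(-1)^i\binom3i\sigma(t-i)
\]
is supported in $[0,3]$, and its integer translates sum to $1$. Let $\xi$ range over the $(6M+1)^d$ points of $M^{-1}\mathbb Z^d\cap[-4,2]^d$. The functions $\phi_\xi(x)=\prod_j\varphi(M(x_j-\xi_j))$ sum to $1$ on $Q$, and each point lies in at most $4^d$ of their supports. Let $T_\xi$ be the Taylor polynomial of $f$ at $\xi$ of degree $r=\lceil\gamma\rceil-1\ge2$, and set
\[
\bar f=\sum_\xi\phi_\xi T_\xi,\qquad\text{so that}\qquad \bar f-f=\sum_\xi\phi_\xi\,(T_\xi-f)\quad\text{on }Q.
\]
For multi-indices $|s|\le2$ we have $|\partial^s\phi_\xi|\le CM^{|s|}$ almost everywhere. On the support of $\phi_\xi$, Taylor's theorem gives $|\partial^s(T_\xi-f)|\le CAM^{|s|-\gamma}$. The Leibniz rule yields the three error bounds.

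\emph{The network.} We use networks without output bias. A linear combination of networks of equal depth, with coefficients in $[-1,1]$, is obtained by placing them side by side, and sizes at most add. The product of two networks of equal depth costs one more layer, because
\begin{equation}\label{eq:product}
uv=\sigma\Big(\frac{u+v}2\Big)+\sigma\Big(\frac{-u-v}2\Big)-\sigma\Big(\frac{u-v}2\Big)-\sigma\Big(\frac{v-u}2\Big).
\end{equation}
The parameters stay in $[-1,1]$, and sizes $U_1,U_2$ become at most $4(U_1+U_2+1)$. Multiplying by $1=\sigma(1)$ adds a layer without changing the function. By a binary tree of products, a product of at most $q$ networks of depth one has depth $1+\lceil\log_2q\rceil$.

Put $N=7M$. The function
\[
\frac{\varphi(M(x_j-\xi_j))}{N^2}=\frac{25}{98}\sum_{i=0}^3(-1)^i\binom3i\,\sigma\Big(\frac{x_j-\xi_j-i/M}5\Big)
\]
is a network of depth one and bounded size. So is $(x_j-\xi_j)/N$, by \eqref{eq:product} with $v=1$. The constant $N=\sigma(1)+\dots+\sigma(1)$ has depth one and size $2N$. Now collect all the large factors in front:
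\[
\bar f(x)=N^q\cdot\sum_\xi\sum_{|s|\le r}\frac{\partial^sf(\xi)}{s!\,N^{r+1-|s|}}\prod_{j=1}^d\Big(\frac{x_j-\xi_j}N\Big)^{s_j}\frac{\varphi(M(x_j-\xi_j))}{N^2}.
\]
The coefficients have modulus at most $A/N\le1$, and each product has at most $r+d\le q$ factors. Thus the double sum has size at most $CM^d$, the constant $N^q$ has size at most $CM$, and both have depth $1+\lceil\log_2q\rceil$. Multiply them and pad to depth $L$.
\end{proof}

\section{Generalization Analysis}
\label{sec:analysis}

\subsection{Variation Regularization in the Population}

We assume that the input gradient of the loss is Lipschitz on average.

\begin{itemize}
\item[(A1)] There is a constant $J$ such that, for each $f\in\cF$ and $0<\delta\le\bar\rho$, some measurable function $\omega_{f,\delta}$ satisfies
\[
\sup_{x'\in\Ball(x,\delta)}\|v_f(x',y)-v_f(x,y)\|\le\omega_{f,\delta}(x,y)\quad(x\in\cX),\qquad P\omega_{f,\delta}\le J\delta .
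\]
\end{itemize}
Since $\|v_f\|\le\Lambda b_1$, we may truncate and assume $\omega_{f,\delta}\le2\Lambda b_1$.

If $\ell'$ is $H$-Lipschitz in $u$, as for the logistic and Huber losses, then (A1) holds for every $P$, with $\omega_{f,\delta}=(Hb_1^2+\Lambda b_2)\delta$. It also holds, for small $\bar\rho$, under the piecewise smoothness and bounded density assumptions of \citet{gao}. In that setting the gradient has an integrable local Lipschitz bound $H(z)$ away from a set $\mathcal D_f$ of kinks, whose $\delta$-neighborhood has probability $O(\delta)$ uniformly in $f$. One takes $\omega_{f,\delta}(z)=H(z)\delta+2\Lambda b_1\mathbf 1\{\operatorname{dist}(z,\mathcal D_f)\le\delta\}$.

The following is a population version of the first-order expansion of \citet{gao}.

\begin{proposition}\label{prop:taylor}
Under (A1), $|D_\rho(f)-Pr_f|\le J\rho^2$ for all $f\in\cF$ and $0\le\rho\le\bar\rho$.
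\end{proposition}

\begin{proof}
Assume $\rho>0$ and let $\|h\|\le\rho$. The Lipschitz function $t\mapsto\ell(f(x+th),y)$ has derivative $\langle v_f(x+th,y),h\rangle$ for almost every $t\in[0,1]$. Indeed, both sides vanish at critical points of $t\mapsto f(x+th)$, and near any other point that map is a $C^1$ diffeomorphism. Integrating gives
\[
|\ell(f(x+h),y)-\ell(f(x),y)-\langle v_f(x,y),h\rangle|\le\rho\,\omega_{f,\rho}(x,y).
\]
The maximum of the inner product over $h$ is $\rho\|v_f(x,y)\|$. Take suprema over $h$, then expectations.
\end{proof}

\subsection{Generalization Error Bound for ReQU Networks}

The constraints on the networks must leave room for the target $f_*\in\cH^\alpha$.

\begin{itemize}
\item[(A2)] For some $\eta>0$, the function $f_*$ satisfies \eqref{eq:constraints} on $\R^d$ with each $b_k$ replaced by $b_k-\eta$.
\end{itemize}
If $\alpha\ge2$, this holds for every $f_*\in\cH^\alpha$ as soon as $b_0>1$, $b_1>\sqrt d$ and $b_2>d$.

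\begin{theorem}\label{thm:main}
Let $\alpha,c>0$, $\kappa\in(0,1]$ and $f_*\in\cH^\alpha$, and assume (A1) and (A2). Suppose that $L\ge2+\lceil\log_2(2d+\lceil\alpha\rceil+2)\rceil$, that $U\ge1$, and that the hidden widths are at least $\kappa U$. Then, with probability at least $1-n^{-c}$, for all $\rho\in[0,\bar\rho]$ and every minimizer $\hat f$,
\begin{equation}\label{eq:main}
D_\rho(\hat f)-D_\rho(f_*)\le C\bigg(\sqrt{\frac{U\log n}n}+U^{-\alpha/d}\bigg)+2J\rho^2 .
\end{equation}
If $f_*$ is a population minimizer of $D_\rho$, or merely $D_\rho(f_*)\le\inf_{\cF}D_\rho$, the same bound holds for the absolute value. In that case the choice $U\asymp(n/\log n)^{d/(2\alpha+d)}$ gives
\[
|D_\rho(\hat f)-D_\rho(f_*)|\le C\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+d}}+2J\rho^2 .
\]
\end{theorem}

\begin{remark}
Theorem C.2 of \citet{hu} concerns real-valued targets with $\alpha>d/2$. It takes depth of order $\log d+\lfloor\alpha\rfloor$, and width and size of order $(Z+\lfloor\alpha\rfloor)^d$ for a resolution parameter $Z$, up to factors depending on $\alpha$ and $d$. The width is therefore proportional to $U$, as above. Its bound is
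\[
C\bigg(\sqrt{\frac{(U+\log U)\log n}n}+U^{-\alpha/d}+\rho\sqrt{\frac{\log n}n}+\rho^2\bigg),
\]
so both of its conclusions follow from Theorem~\ref{thm:main}. Our event does not depend on $f_*$, so the target may vary with $\rho$.
\end{remark}

\begin{remark}\label{rem:hyp}
Several hypotheses appear in the proof of \citet{hu} rather than in their statement.
\begin{itemize}
\item They work on a cube when bounding their term $B_4$, and assume uniformly bounded networks when bounding their term $B_1$.
\item Their Lemma B.1 imports the assumptions of \citet{gao}, which imply (A1).
\item They take the approximant of their Lemma B.3, which requires $\alpha>2$, to lie in the constrained class. We use (A2) only to prove this membership. If it is granted, (A2) can be deleted.
\item The absolute value requires that the population minimizer be at least as good as the networks. Minimality within $\cH^\alpha$ alone gives only the one-sided bound \eqref{eq:main}.
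\end{itemize}
Appendix~\ref{app:examples} shows that the statement becomes false if any one of the last three conditions is simply omitted.
\end{remark}

\subsection{Proof of the Risk Bound}

Subtracting $\ell(0,y)$ from the loss changes neither $\hat f$ nor any difference of risks, so assume $\ell(0,y)=0$. Define
\[
B_1=\sup_{f\in\cF}|D_\rho(f)-Pr_f|,\qquad B_2=\sup_{f\in\cF}|(P_m-P)r_f|,\qquad B_3=\inf_{f\in\cF}[f-f_*]_0 .
\]
For every $f\in\cF$,
\[
D_\rho(\hat f)\le P_mr_{\hat f}+B_1+B_2\le P_mr_f+B_1+B_2\le D_\rho(f)+2B_1+2B_2 .
\]
Since the loss is Lipschitz, $D_\rho(f)\le D_\rho(f_*)+\Lambda[f-f_*]_0$. Therefore
\begin{equation}\label{eq:decomp}
D_\rho(\hat f)-D_\rho(f_*)\le2B_1+2B_2+\Lambda B_3 .
\end{equation}
Proposition~\ref{prop:taylor} says that $B_1\le J\rho^2$.

\subsubsection{Bound for $B_2$}

We show that, with probability at least $1-n^{-c}$, we have $B_2\le C\sqrt{U\log n/n}$ for all $\rho$. Since $|r_f|\le\Lambda(b_0+b_1)$, we may assume $U\le n$. Put $\delta=\bar\rho/\sqrt n$ and take $\cG$ from Lemma~\ref{lem:net} with $\varepsilon=\delta^2$. Then $\log|\cG|\le CU\log n$.

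For $g\in\cG$, the three functions $\ell(g(x),y)$, $\|v_g\|$ and $\omega_{g,\delta}$ do not depend on $\rho$ and are bounded in modulus by $V=\Lambda(b_0+2b_1)$. For any function $h$ with $|h|\le V$, the inequality of \citet{hoeffding} states that
\[
\Pr\big(|(P_m-P)h|>t\big)\le2\exp\big(-mt^2/(2V^2)\big).
\]
By a union bound, with probability at least $1-n^{-c}$ all $3|\cG|$ deviations are at most
\[
t=V\sqrt{2\log(6|\cG|n^c)/m}\le C\sqrt{U\log n/n}.
\]
Given $f\in\cF$, choose $g\in\cG$ with $[f-g]_0\le\delta^2$. Lemma~\ref{lem:move}, (A1) and $\rho\le1$ give the pointwise bound
\[
|r_f-r_g|\le\Lambda\delta^2+\|v_f-v_g\|\le\omega_{g,\delta}+C\delta .
\]
On the event above, it follows that
\[
|(P_m-P)r_f|\le|(P_m-P)r_g|+(P_m+P)\omega_{g,\delta}+C\delta\le3t+2J\delta+C\delta\le C\sqrt{U\log n/n}.
\]

\subsubsection{Bound for $B_3$}

We show that $B_3\le CU^{-\alpha/d}$. Let $C_0$ be the constant of Lemma~\ref{lem:approx}, with $\gamma=\alpha$ if $\alpha>2$ and $\gamma=3$ otherwise. Put $M=\lfloor(\kappa U/C_0)^{1/d}\rfloor$. Since $0\in\cF$, we always have $B_3\le1$, so we may assume that $M$ exceeds any given constant. A network of depth $L$ and size at most $C_0M^d\le\kappa U$ needs at most $\kappa U$ neurons per layer, and so fits the architecture. It remains to find one that satisfies \eqref{eq:constraints} and is within $CM^{-\alpha}$ of $f_*$.

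If $\alpha>2$, apply Lemma~\ref{lem:approx} to $f_*$ with $A=1$. For large $M$, the three errors $C_0M^{k-\alpha}$ are at most $\eta$. By (A2), $\bar f\in\cF$, and $[\bar f-f_*]_0\le C_0M^{-\alpha}$.

If $\alpha\le2$, first convolve $f_*$ with $\tau^{-d}\psi(\cdot/\tau)$, where $\tau\le1$ and $\psi$ is a fixed smooth even probability density supported in the unit ball. The result $f_\tau$ inherits (A2). Since $\nabla f_*$ is $b_2$-Lipschitz, we have $[f_\tau-f_*]_0\le b_2\tau^2$ and $f_\tau\in(C_1/\tau)\cH^3$ for a constant $C_1$. Take $\tau=K/M$ with $K=C_1\max\{1,C_0/\eta\}$, and apply Lemma~\ref{lem:approx} to $f_\tau$ with $A=C_1M/K\le M$. This gives $[\bar f-f_\tau]_k\le\eta M^{k-2}\le\eta$. Hence $\bar f\in\cF$ and $[\bar f-f_*]_0\le CM^{-2}\le CM^{-\alpha}$.

\medskip
Inserting the three bounds in \eqref{eq:decomp} proves \eqref{eq:main}. If $D_\rho(f_*)\le\inf_\cF D_\rho$, the left side of \eqref{eq:main} is nonnegative. For $U\asymp(n/\log n)^{d/(2\alpha+d)}$, both terms in the bracket have order $(\log n/n)^{\alpha/(2\alpha+d)}$. This proves Theorem~\ref{thm:main}. \qed

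\section{Conclusion and Discussion}

The generalization bound for DRO-Augment follows from a first-order expansion, a union bound and an explicit approximant. Two features of the network class make this possible. Bounded weights give a small net in the uniform norm, and the Hessian constraint lets that net control the gradient penalty. Exact optimization is not needed: an optimization error $\varepsilon$ adds $\varepsilon$ to \eqref{eq:decomp}. As in \citet{hu}, the risk is measured under the Mixup law and the mixed pairs are disjoint. We do not treat the risk under the unmixed law, or mixing over all pairs.

\appendix
\section{Additional Details on the Hypotheses}
\label{app:examples}

These examples support Remark~\ref{rem:hyp} and are not used in the proof. In each of them $d=1$, $Q=[-1,2]$, $\bar\rho=1$, $n$ is large and $U\asymp(n/\log n)^{1/(2\alpha+1)}$. We take $\rho=1/\log n$, so that both our bound and that of \citet{hu} are $o(\rho)$.

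\paragraph{A Lipschitz loss is not enough without (A1).}
Let $X\equiv0$, $\ell(u,y)=\max\{u,0\}$ and $b_0=b_1=b_2=3$. The function $f_*=0$ has robust risk $0$, so it is a population minimizer, and it satisfies (A2). The network $\hat f(x)=x-\rho/2$ has zero loss and zero penalty at every sample, so it minimizes the penalized objective. However, $D_\rho(\hat f)=\rho/2$.

\paragraph{The constraints must accommodate the target.}
Let $X=Y$ be uniform on $\{0,1\}$. Under the Mixup law, $Y=X$ and $X$ has support $[0,1]$. Let $\mathcal K$ be the set of restrictions to $[0,1]$ of functions satisfying \eqref{eq:constraints}. It is compact in $C[0,1]$ by the Arzel\`a--Ascoli theorem. Take $f_*\in\cH^\alpha$ whose restriction has uniform distance $2s>0$ from $\mathcal K$. For $\alpha<2$ such a function exists whatever the $b_k$ are, because $\cH^\alpha$ contains functions with no Lipschitz derivative on $[0,1]$. The loss
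\[
\ell(u,y)=\sqrt{1+\sigma(|u-f_*(y)|-s)}-1
\]
is Lipschitz in $u$ with a Lipschitz derivative, so (A1) holds. For small $\rho$, uniform continuity gives $D_\rho(f_*)=0$, so $f_*$ is a population minimizer. But $D_0$ is continuous and positive on $\mathcal K$, and hence $D_\rho(\hat f)\ge\min_{\mathcal K}D_0>0$ for every $n$.

\paragraph{Minimality within $\cH^\alpha$ does not give the absolute value.}
Let $\ell(u,y)=-u$ and $b_0=b_1=b_2=2$. The minimizer of $D_\rho$ over $\cH^\alpha$ is $f_*\equiv1$, and (A1) and (A2) hold. The network $\hat f\equiv2$ minimizes the penalized objective, and $D_\rho(\hat f)-D_\rho(f_*)=-1$.

\end{document}
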